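\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{claim}[Theorem]{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\DeclareMathOperator\Prob{Prob}
\DeclareMathOperator\dist{dist}
\newcommand\eps{\varepsilon}
\newcommand\A{\mathcal A}
\newcommand\Op{\mathcal O}
\newcommand\step[1]{\par\medskip\noindent #1:}
\setlist{topsep=3pt,noitemsep}

\begin{document}
\title{Infinite Probabilistic Secret Sharing:\\
a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csirmaz characterized the access structures, on an arbitrary set of
participants, of secret sharing schemes with a non-trivial secret and with
recovery functions measurable in the cylinder $\sigma$-algebras. Perfect and
weakly perfect schemes, as well as span programs, realize the open structures
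of the Sierpi\'nski topology. Ramp and weakly ramp schemes realize the
$G_\delta$ ones. We give a short proof of these results. Gaussian spaces are
replaced by independent bits, and security is checked by flipping some of the
bits. The published theorem also says that every $G_\delta$ structure has a
Hilbert-space program. We prove this for countably many participants, and
give a counterexample on every uncountable set. With Banach spaces in place
of Hilbert spaces the statement holds for any number of participants.

\medskip\noindent{\sl Classification:} 60B05, 94A62, 46C99
\end{abstract}

\section{Introduction}

This paper is about the question of which access structures have a secret
sharing scheme. For finitely many participants all of them do
\cite{isn,benaloh-leichter}; see also the survey \cite{beimel}. Infinite
domains were considered in \cite{blakley-swanson,chor-kushilevitz}, and many
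schemes with infinitely many participants are collected in
\cite{dibert-csirmaz}. In the infinite case the answer depends on the level of
security, and it was given by Csirmaz \cite[Theorems 4.2 and 5.2]{csirmaz}
for schemes with measurable recovery functions. Perfect and weakly perfect
schemes realize exactly the \emph{open} structures, while ramp and weakly ramp
schemes realize exactly the $G_\delta$ structures. His theorems also match the
first class with span programs and the second with Hilbert-space programs.

The proof in \cite{csirmaz}, the only one we know of, reaches a ramp scheme in
three stages. The structure is encoded in a Hilbert space, the vectors are
turned into Gaussian variables, and the secret is reduced modulo $1$ to get
bounds on its conditional density. The converse directions work with
projections of measurable sets to finitely many coordinates.

None of these tools is needed. Our dealer takes a secret bit and makes noisy
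copies of it, the $n$-th one being wrong with probability $2^{-n}$. The
structure is the intersection of decreasing open families, and she shares the
$n$-th copy according to the $n$-th family. A qualified set learns every copy
and takes the limit. An unqualified set learns finitely many copies, and all
of them may be wrong. Both converse directions come from a single quantity,
the error with which a set of participants can guess one bit of the secret.
It is introduced in Section \ref{sec:def}, after the definitions and the
assumptions on $\sigma$-algebras. Sections \ref{sec:perfect} and
\ref{sec:ramp} prove the two characterizations. Beyond product measures, they
use only the Borel--Cantelli lemma and the approximation of events by a
generating algebra.

We prove every implication of the two theorems for an arbitrary set of
participants, except one which is false in that generality. Section
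\ref{sec:counter} shows that on every uncountable set there is a $G_\delta$,
in fact open, structure with no Hilbert-space program. We prove the
implication for countable sets, which is therefore best possible, and for all
sets when Banach spaces are allowed. Section \ref{sec:conclusion} comments on
the domain of the secret and on measurability.

Several ingredients are borrowed. Sharing a value additively and separately in
each finite qualified set is classical \cite{benaloh-leichter}, and is applied
to infinite structures in \cite{csirmaz} and
\cite[Scheme 3.2]{dibert-csirmaz}. Reading linear forms both as vectors and as
shares, and proving privacy by shifting the dealer's randomness, is the usual
treatment of span programs \cite{karchmer-wigderson,beimel}. Thus the
construction in Section \ref{sec:perfect} is not new. From \cite{csirmaz} we
take the idea of sharing better and better approximations level by level. The
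last example of Section 5 there recovers a secret as an eventual value, and
Section 6 there uses guessing errors informally to rule out one particular
structure. What we add is the noisy-bit scheme for all $G_\delta$ structures,
the common proof of the converse directions, the corrected Hilbert-space
construction with its Banach-space version, and the counterexample.

\section{Definitions}\label{sec:def}

The notions below, apart from Banach-space programs and the guessing error,
are taken from \cite{csirmaz}. We phrase them in terms of random variables.

\subsection{Access structures and their topology}

Let $P$ be the set of participants. An \emph{access structure} is a non-empty,
upward closed family $\A\subseteq 2^P$ whose members have at least two
elements. Its members are \emph{qualified}, and the other subsets of $P$ are
\emph{unqualified}.

The families $\{A: F\subseteq A\}$ with $F\subseteq P$ finite form a base of
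the \emph{Sierpi\'nski topology} on $2^P$. Hence a family is open exactly when
it is \emph{finitely generated}: it is upward closed and each of its members
contains a finite member. A family is $G_\delta$ if it equals
$\bigcap_{n\ge1}\Op_n$ with each $\Op_n$ open. Taking finite intersections, we
can always arrange that $\Op_1\supseteq\Op_2\supseteq\cdots$.

\subsection{Schemes and security requirements}\label{sec:schemes}

A \emph{scheme} consists of jointly distributed random variables: the secret
$\xi_s$ and the shares $\xi_p$ for $p\in P$. For $A\subseteq P$ put
$\xi_A=(\xi_p:p\in A)$. Let $\Sigma_A$ be the $\sigma$-algebra of the events
$\{\xi_A\in E\}$ with $E$ measurable, and define $\Sigma_s$ from $\xi_s$ in
the same way. We make two standing assumptions.

First, measurable sets in a product of share domains are generated by
cylinders of finite support. That is, $\Sigma_A$ increases with $A$ and is
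generated, up to null sets, by the algebra
\begin{equation}\label{eq:algebra}
   \bigcup\,\{\Sigma_F : F\subseteq A \text{ is finite}\}.
\end{equation}
This is automatic for product $\sigma$-algebras and their completions. Second,
the secret is non-trivial: some event in $\Sigma_s$ has probability strictly
between $0$ and $1$. The proofs in \cite{csirmaz} rely on both assumptions,
and neither can be dropped; see Section \ref{sec:conclusion}.

\begin{Definition}
A \emph{measurable scheme for $\A$} is one in which every qualified $A$ has a
measurable function $h_A$ with $h_A(\xi_A)=\xi_s$ almost surely. Consider the
inequalities
\begin{equation}\label{eq:security}
  \frac1c\,\Prob(U)\Prob(S)\le\Prob(U\cap S)\le c\,\Prob(U)\Prob(S),
\end{equation}
where $B$ is unqualified, $U\in\Sigma_B$ and $S\in\Sigma_s$. The scheme
\emph{realizes} $\A$ as a
\begin{itemize}
\item \emph{perfect} scheme if \eqref{eq:security} always holds with $c=1$;
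\item \emph{weakly perfect} scheme if it always holds with one constant
$c\ge1$;
\item \emph{ramp} scheme if it always holds with some $c=c_B\ge1$ depending
only on $B$;
\item \emph{weakly ramp} scheme if $\Prob(U\cap S)>0$ for all such $B$, $U$,
$S$ with $\Prob(U)\Prob(S)>0$.
\end{itemize}
\end{Definition}

\noindent Each condition implies the next one.

\subsection{Programs}

\begin{Definition}
Take a vector space, a \emph{target} vector $v$ in it, and a set of vectors
for each participant. Let $L(A)$ be the linear span of the vectors held by the
members of $A$. As a \emph{span program}, these data realize the family
$\{A: v\in L(A)\}$. If the space is a Hilbert or a Banach space, then as a
\emph{Hilbert-space} or \emph{Banach-space program} they realize
$\{A: v\in\overline{L(A)}\}$.
\end{Definition}

\subsection{Guessing error}\label{sec:error}

Given a measurable scheme for $\A$, fix $S\in\Sigma_s$ with $0<\Prob(S)<1$.
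The error with which $A\subseteq P$ can guess whether $S$ has occurred is
\[
   d(A)=\inf\,\{\Prob(S\mathbin\triangle U): U\in\Sigma_A\},
\]
where $\triangle$ denotes symmetric difference. We use the following standard
fact \cite[\S13, Theorem D]{halmos}. If an event $U$ lies in the
$\sigma$-algebra generated by an algebra, then for each $\delta>0$ the algebra
has a member $U'$ with $\Prob(U\mathbin\triangle U')<\delta$.

\begin{claim}\label{claim:error}
Qualified sets have $d(A)=0$. For each $\eps>0$ the family $\{A:d(A)<\eps\}$
is open.
\end{claim}
\begin{proof}
If $A$ is qualified and $S=\{\xi_s\in E\}$, then the event
$\{h_A(\xi_A)\in E\}$ is in $\Sigma_A$ and differs from $S$ by a null set.

The family is clearly upward closed. Suppose that
$\Prob(S\mathbin\triangle U)<\eps$ for some $U\in\Sigma_A$. This strict
inequality survives when $U$ is replaced by a close enough member of the
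algebra \eqref{eq:algebra}. Hence $d(F)<\eps$ for some finite $F\subseteq A$.
\end{proof}

\section{Structures with perfect and weakly perfect schemes}
\label{sec:perfect}

We start with Theorem 4.2 of \cite{csirmaz}. The construction in its proof is
the pattern for those in the next section.

\begin{Theorem}\label{thm:perfect}
For an access structure $\A$ on any set $P$, these conditions are equivalent.
\begin{enumerate}[label=\upshape\arabic*.]
\item Some span program realizes $\A$.
\item Some perfect measurable scheme realizes $\A$.
\item Some weakly perfect measurable scheme realizes $\A$.
\item $\A$ is open.
\item $\A$ is finitely generated.
\end{enumerate}
\end{Theorem}
\begin{proof}
We have already noted $4\Leftrightarrow5$ and $2\Rightarrow3$. A linear
combination has finitely many terms, which gives $1\Rightarrow5$.

\step{$3\Rightarrow4$}
With $S$ as in Section \ref{sec:error}, put
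$a=\min\{\Prob(S),\Prob(S^{\mathsf c})\}>0$. For an unqualified $B$ and
$U\in\Sigma_B$, the lower bound in \eqref{eq:security} gives
\begin{align*}
 \Prob(S\mathbin\triangle U)
   &=\Prob(U\cap S^{\mathsf c})+\Prob(U^{\mathsf c}\cap S)\\
   &\ge\frac ac\,\big(\Prob(U)+\Prob(U^{\mathsf c})\big)=\frac ac .
\end{align*}
By Claim \ref{claim:error}, $\A$ equals $\{A:d(A)<a/c\}$ and is open.

\step{$5\Rightarrow1$ and $5\Rightarrow2$}
Take a variable $s$, and a variable $r_{F,p}$ for each finite $F\in\A$ and
$p\in F$. Give $r_{F,p}$ to $p$, and give everyone all the linear forms
\[
    s+\sum_{p\in F}r_{F,p} \pmod 2 .
\]
A qualified set contains one of the sets $F$, so $s$ is a finite sum of forms
it holds. For an unqualified $B$, choose $q(F)\in F\setminus B$ for each $F$,
and let $T$ consist of $s$ and all the variables $r_{F,q(F)}$. Every form held
by $B$ contains either zero or two variables from $T$.

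Regard the variables as a basis of a vector space over $\mathbb F_2$, with
target $s$. The sum of the coordinates in $T$ vanishes on $L(B)$ but not on
$s$. So this span program realizes $\A$.

Now regard the variables as independent fair bits, the coordinates of a
product space. The secret is $s$, and a participant's share is the family of
the values of his forms. Flipping all bits in $T$ preserves the measure, keeps
the shares of $B$, and changes the secret. Hence $U\cap\{s=0\}$ and
$U\cap\{s=1\}$ are equally likely for every $U\in\Sigma_B$, and the scheme is
perfect.
\end{proof}

\section{Structures with ramp and weakly ramp schemes}\label{sec:ramp}

Conditions 1--4 below are those of Theorem 5.2 in \cite{csirmaz}. The
constructions add one noise term to the forms used above.

\begin{Theorem}\label{thm:ramp}
Let $\A$ be an access structure on any set $P$. Conditions {\upshape 2--5}
below are equivalent, and they follow from condition {\upshape 1}. If $P$ is
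countable, then all five are equivalent.
\begin{enumerate}[label=\upshape\arabic*.]
\item Some Hilbert-space program realizes $\A$.
\item Some ramp measurable scheme realizes $\A$.
\item Some weakly ramp measurable scheme realizes $\A$.
\item $\A$ is $G_\delta$.
\item Some Banach-space program realizes $\A$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The implications $1\Rightarrow5$ and $2\Rightarrow3$ hold by definition. For
$5\Rightarrow4$, note that $\A$ is the intersection of the finitely generated
families $\{A:\dist(v,L(A))<1/n\}$.

\step{$3\Rightarrow4$}
Suppose $d(B)=0$, and choose $U_n\in\Sigma_B$ with
$\Prob(S\mathbin\triangle U_n)<2^{-n}$. By the Borel--Cantelli lemma,
$U=\limsup_n U_n\in\Sigma_B$ differs from $S$ by a null set. Thus $U$ and
$S^{\mathsf c}$ have positive probability while their intersection is null. In
a weakly ramp scheme this forces $B$ to be qualified. By Claim
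\ref{claim:error}, $\A$ equals $\bigcap_n\{A:d(A)<1/n\}$ and is $G_\delta$.

\step{$4\Rightarrow2$}
Write $\A=\bigcap_n\Op_n$ with open families
$\Op_1\supseteq\Op_2\supseteq\cdots$, and let $K$ be the set of pairs $(n,F)$
with $F\in\Op_n$ finite. The dealer draws the following independent bits,
again the coordinates of a product space:
\begin{itemize}
\item a fair bit $s$, which is the secret;
\item a fair bit $r_{n,F,p}$ for each $(n,F)\in K$ and $p\in F$;
\item a bit $z_n$ with $\Prob(z_n=1)=2^{-n}$ for each $n\ge1$.
\end{itemize}
She gives $r_{n,F,p}$ to $p$, and gives everyone the values
\begin{equation}\label{eq:forms}
    s+z_n+\sum_{p\in F}r_{n,F,p}\pmod 2,\qquad (n,F)\in K .
\end{equation}

A qualified set contains a finite member of each $\Op_n$, so it computes each
bit $s+z_n$ from finitely many of its values. By the Borel--Cantelli lemma,
almost surely $z_n=0$ for all large $n$. Hence the upper limit of the bits
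$s+z_n$ is a measurable recovery function.

Let $B$ be unqualified, and fix $m$ with $B\notin\Op_m$. If $(n,F)\in K$ and
$n\ge m$, then $F\in\Op_m$, so we can choose $q(F)\in F\setminus B$. Put
\[
   T=\{s\}\cup\{z_n:n<m\}\cup\{r_{n,F,q(F)}:(n,F)\in K,\ n\ge m\}.
\]
Each form in \eqref{eq:forms} contains exactly two variables from $T$, and no
$r_{n,F,p}$ with $p\in B$ is in $T$. So flipping all bits in $T$ keeps the
shares of $B$ and changes the secret. For $U\in\Sigma_B$ it therefore
exchanges the events $U\cap\{s=0\}$ and $U\cap\{s=1\}$.

Flipping any set of fair bits preserves the measure, and flipping $z_n$
multiplies the probability of an event by at most $2^n$. Thus the
probabilities of the two events are within a factor $c_B=\prod_{n<m}2^n$ of
each other. Each of them is then within the same factor of their average,
which is $\frac12\Prob(U)$. This is \eqref{eq:security}.

\step{$4\Rightarrow1$ for countable $P$}
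Now $K$ is countable, so there are positive weights $\lambda_{n,F}$ with
$\sum_K\lambda_{n,F}^{-2}<\infty$. Regard the variables above as an
orthonormal basis of a real Hilbert space, with target $s$. Give $r_{n,F,p}$
to $p$, and give everyone the vectors
\[
    s+\frac{z_n}{n}+\lambda_{n,F}\sum_{p\in F}r_{n,F,p},\qquad (n,F)\in K .
\]
A qualified set spans all the vectors $s+z_n/n$, and these converge to $s$.
For an unqualified $B$, take $m$ and $q(F)$ as before and put
\[
    w=s-\sum_{n<m}n\,z_n
       -\sum_{(n,F)\in K,\ n\ge m}\frac{r_{n,F,q(F)}}{\lambda_{n,F}} .
\]
The series converges by the choice of the weights. The vector $w$ is
orthogonal to every vector held by $B$, and $\langle w,s\rangle=1$. Hence
$s\notin\overline{L(B)}$.

\step{$4\Rightarrow5$}
For arbitrary $P$, use the same vectors with all weights equal to $1$, in the
space $\ell^1$ whose unit vectors are the variables. Again $s+z_n/n\to s$. The
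coefficients of $w$ are bounded, so they define a continuous linear
functional, which is $0$ on $L(B)$ and $1$ on $s$.
\end{proof}

\section{A structure with no Hilbert-space program}\label{sec:counter}

In \cite{csirmaz} the implication $4\Rightarrow1$ of Theorem \ref{thm:ramp} is
stated for all $P$. This section shows that it holds only for countable $P$.

\begin{Theorem}\label{thm:counter}
Let $\{p_\alpha,q_\alpha\}$ be uncountably many disjoint pairs in $P$, and let
a set be qualified if it contains one of these pairs. This access structure is
open, but no Hilbert-space program realizes it.
\end{Theorem}
\begin{proof}
The structure is finitely generated, hence open. Suppose that a Hilbert-space
program with target $v$ realizes it, and let $\eps>0$. For each $\alpha$
choose $x_\alpha\in L(\{p_\alpha\})$ and $y_\alpha\in L(\{q_\alpha\})$ with
$\|v-x_\alpha-y_\alpha\|\le\eps$. As there are uncountably many indices, some
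integer bounds $\|x_\alpha\|+\|y_\alpha\|$ for infinitely many of them. A
bounded sequence in a Hilbert space has a weakly convergent subsequence. So
there are distinct indices $\alpha_1,\alpha_2,\dots$ such that
$x_{\alpha_j}\to x$ and $y_{\alpha_j}\to y$ weakly. Take one member from each
of these pairs, alternating between the two sides:
\[
    B_\eps=\{p_{\alpha_1},q_{\alpha_2},p_{\alpha_3},q_{\alpha_4},\dots\}.
\]
Closed subspaces and closed balls are weakly closed. Therefore
$x,y\in\overline{L(B_\eps)}$ and $\|v-x-y\|\le\eps$, which gives
$\dist(v,L(B_\eps))\le\eps$.

Do this successively for $\eps=1,\frac12,\frac13,\dots$, each time discarding
the countably many pairs used before. The union $B$ of the sets obtained
contains no pair, so it is unqualified. Yet $v\in\overline{L(B)}$, a
contradiction.
\end{proof}

The same example shows where the construction in \cite{csirmaz} breaks down.
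It gives $p_\alpha$ the vectors $e_{n,\alpha}$ and $q_\alpha$ the vectors
$v_n-e_{n,\alpha}$, where the $e_{n,\alpha}$ are orthonormal and $v_n\to v$.
The average of $v_n-e_{n,\alpha}$ over $N$ indices $\alpha$ is at distance
$N^{-1/2}$ from $v_n$. So any infinite set of the $q_\alpha$ has $v$ in its
closed span. This happens even with countably many pairs, and the weights
$\lambda_{n,F}$ in Section \ref{sec:ramp} are there to prevent it.

\section{Conclusion}\label{sec:conclusion}

One system of linear forms has produced all the schemes and programs, and the
guessing error has given both converse directions. We close with remarks which
the proofs do not depend on.

The theorems do not prescribe the domain of the secret. Ours is a bit, while
the ramp scheme of \cite{csirmaz} shares a real number modulo $1$. Our scheme
can do that too. Let $s$ and the $r_{n,F,p}$ be uniform on
$\mathbb R/\mathbb Z$. Let $z_n$ be uniform on $\mathbb R/\mathbb Z$ with
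probability $2^{-n}$, and uniform on $[0,1/n)$ otherwise. Then $s+z_n\to s$
almost surely, and the density of $z_n$ is between $2^{-n}$ and $n$. Instead
of flipping, add $t$ to $s$ and subtract $t$ from the other variables in $T$.
This shows that $\Prob(U\cap\{s\in E\})$ and $\Prob(U\cap\{s\in E+t\})$ are
within a factor $\prod_{n<m}n2^n$ of each other. Integrating over $t$ gives
\eqref{eq:security}.

Claim \ref{claim:error} takes the place of \cite[Claim 2.7(d)]{csirmaz}, by
which the measure of a set is approximated by the measures of its projections
to finitely many coordinates. That statement fails in general. For a sequence
of fair bits, the eventually zero sequences form a null set, while each such
projection of this set is the whole space.

Finally, both assumptions of Section \ref{sec:schemes} are needed. A constant
secret would realize every structure perfectly. The cylinder condition is
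stated in \cite{csirmaz} for the product of all domains, and its consequences
are applied to the marginals. It must indeed be read as a condition on each
marginal. To see this, let $P=\{0,1,2,\dots\}$. Let the secret $x_s$ and the
shares $x_n$, $n\ge1$, be bits, and let $x_0$ range over the eventually zero
bit sequences. On the full product take the $\sigma$-algebra generated by
$x_s$ and the bits $x_n+x_0(n)$, and let $\Sigma_A$ consist of its members
which depend only on the shares of $A$. The dealer sets $x_0=0$ and makes
every $x_n$ equal to the fair bit $x_s$. Each pair $\{0,n\}$ recovers the
secret measurably. So does each infinite subset of $\{1,2,\dots\}$, as $x_n$
and $x_n+x_0(n)$ have the same upper limit along it. If $B$ is $\{0\}$ or a
finite subset of $\{1,2,\dots\}$, then $\Sigma_B$ is trivial, because any
values of the shares of $B$ extend to a point where all the generating bits
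are zero. This would be a perfect scheme for a structure which is not open.

By Theorem \ref{thm:counter}, on an uncountable set the structures with a
Hilbert-space program form a proper subclass of the $G_\delta$ structures. We
leave open whether this subclass has a combinatorial description.

\begin{thebibliography}{9}

\bibitem{beimel}
Beimel, A.
\newblock Secret-sharing schemes: A survey.
\newblock In {\em IWCC}, volume 6639 of {\em Lecture Notes in Computer
Science}, pages 11--46. Springer, 2011.

\bibitem{benaloh-leichter}
Benaloh, J.; Leichter, J.
\newblock Generalized secret sharing and monotone functions.
\newblock In {\em CRYPTO '88}, volume 403 of {\em Lecture Notes in Computer
Science}, pages 27--35. Springer, 1990.

\bibitem{blakley-swanson}
Blakley, G.R.; Swanson, L.
\newblock Infinite structures in information theory.
\newblock In {\em CRYPTO}, pages 39--50, 1982.

\bibitem{chor-kushilevitz}
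Chor, B.; Kushilevitz, E.
\newblock Secret sharing over infinite domains.
\newblock {\em Journal of Cryptology}, 6(2):87--95, 1993.

\bibitem{csirmaz}
Csirmaz, L.
\newblock Infinite probabilistic secret sharing.
\newblock {\em Kybernetika}, 59(2):179--197, 2023. arXiv:1310.7423.

\bibitem{dibert-csirmaz}
Dibert, A.; Csirmaz, L.
\newblock Infinite secret sharing -- Examples.
\newblock {\em Journal of Mathematical Cryptology}, 8(2):141--168, 2014.
Numbering as in arXiv:1310.7418.

\bibitem{halmos}
Halmos, P.R.
\newblock {\em Measure Theory}.
\newblock Van Nostrand, 1950.

\bibitem{isn}
Ito, M.; Saito, A.; Nishizeki, T.
\newblock Secret sharing scheme realizing general access structure.
\newblock In {\em IEEE Globecom}, pages 99--102, 1987.

\bibitem{karchmer-wigderson}
Karchmer, M.; Wigderson, A.
\newblock On span programs.
\newblock In {\em Structure in Complexity Theory Conference}, pages 102--111,
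1993.

\end{thebibliography}
\end{document}
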